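# LeanSVD: $k$-SVD for the Price of Its Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of computing the top $k$ singular vectors of a matrix $A\in\mathbb R^{d\times n}$ to relative error $\delta$. The LazySVD theorem of Allen-Zhu and Li [2] solves it in time $\widetilde O\big((k\,\mathsf{nnz}(A)+k^2d)/\sqrt\delta\big)$. The first term pays for matrix-vector products, whose number is now known to be optimal. The second pays for orthogonalization, and it dominates whenever $A$ has fewer than $k$ nonzeros per row.

We remove the second term. Our algorithm uses $\widetilde O\big(k\,\mathsf{nnz}(A)/\sqrt\delta\big)$ arithmetic operations for every $k$, and it strengthens the approximation guarantees of LazySVD. A second algorithm needs only logarithmic precision and uses $\widetilde O\big(k\,\mathsf{nnz}(A)/\Delta^2\big)$ bit operations for additive error $\Delta$. For sparse matrices and constant accuracy, both bounds are nearly linear in the size of the output. Neither algorithm uses fast matrix multiplication.

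## 1 Introduction

Let $A\in\mathbb R^{d\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\mathsf{nnz}(A)$ nonzero entries, with no zero row or column. The $k$-SVD problem asks for orthonormal vectors $V=(v_1,\dots,v_k)$ that approximate the top $k$ left singular vectors. One wants $VV^\top A$ to be within a factor $1+\delta$ of the best rank-$k$ approximation, and each $v_i$ to capture nearly $\sigma_i^2$ of the variance.

Musco and Musco [14] gave the first accelerated gap-free bound, using block Krylov iteration. LazySVD [2] kept their number of matrix-vector products and reduced the remaining work to $\widetilde O(k^2d/\sqrt\delta)$. Later progress has followed three lines.

The *first line* concerns **upper bounds on products**. Meyer, Musco and Musco [12] showed that one starting vector suffices to reach $\widetilde O(k/\sqrt\delta)$ products, and Chen et al. [4] extended this to every block size up to $k$. Fewer products suffice if only a Frobenius or a fixed Schatten norm guarantee is wanted [3].

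The *second line* concerns **lower bounds**. Zhang et al. [17] proved that the spectral norm guarantee needs $\widetilde\Omega(\min\{d,n,k/\sqrt\delta\})$ products in the worst case.

The *third line* concerns **implementation**. Kacham and Woodruff [11] accelerated block methods by fast matrix multiplication in the real-number model, and showed that LazySVD can be run in low precision.

All of these algorithms do dense linear algebra on at least $k$ vectors of length $d$. One such step costs $k^2d$ classically, or $k^{\omega-1}d$ by blocking, where $\omega$ is the matrix multiplication exponent. Even with rectangular multiplication, no $\widetilde O(kd)$ bound is known when $k$ is a power of $d$. For sparse matrices and large $k$, this step is the bottleneck.

| Algorithm | Cost of products | Other work | Model |
|---|---|---|---|
| block Krylov [14] | $k\,\mathsf{nnz}(A)/\sqrt\delta$ | $k^2d/\delta+k^3/\delta^{3/2}$ | arithmetic |
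| LazySVD [2, 11] | $k\,\mathsf{nnz}(A)/\sqrt\delta$ | $k^2d/\sqrt\delta$ | arithmetic, bits |
| single-vector Krylov [12] | $k\,\mathsf{nnz}(A)/\sqrt\delta$ | $k^2d/\sqrt\delta$ | arithmetic |
| **Theorems 4.1 and 4.2** | $k\,\mathsf{nnz}(A)/\sqrt\delta$ | $kd/\sqrt\delta$ | arithmetic |
| **Theorem 5.1** | $k\,\mathsf{nnz}(A)/\Delta^2$ | $kd/\Delta^2$ | bits |

Table 1: Costs up to logarithmic factors, with classical matrix multiplication. Here $\Delta=\Theta(\delta\sigma_{k+1}^2/\sigma_1^2)$. For [12] we charge only the three-term recurrence and the formation of Ritz vectors. In the last two rows the products absorb the other work.

### 1.1 Our Results

We show that $k$-SVD needs no dense linear algebra beyond polylogarithmically many vectors at a time.

- **Running time.** Our algorithm `LeanSVD` runs in time $\widetilde O(k\,\mathsf{nnz}(A)/\sqrt\delta)$, or $\widetilde O(k\,\mathsf{nnz}(A)/\sqrt{\mathsf{gap}})$ in the gap-dependent case. This is faster than LazySVD by a factor of up to $k$. Up to logarithms, it is just the cost of the products that [17] shows to be necessary.
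- **Approximation.** We keep the four guarantees of [2, Theorem 4.1]. The per-vector error improves from $\delta\sigma_i^2$ to $\delta\sigma_{k+1}^2$, as in [14]. The Schatten norm guarantee extends to every unitarily invariant norm.
- **Bit complexity.** The factor $k$ can also be saved in logarithmic precision. For example, if $\mathsf{nnz}(A)=O(d)$, $k=d/2$ and $\Delta$ is constant, we use $\widetilde O(d^2)$ bit operations instead of $d^\omega$.

To our knowledge these are the first such bounds. They have three limitations. `LeanSVD` relies on exact arithmetic, and our finite-precision algorithm depends more heavily on $1/\delta$ and $\sigma_1/\sigma_{k+1}$. The output is orthonormal up to an error that enters the running time logarithmically. Finally, our time only ties LazySVD when $\mathsf{nnz}(A)\ge kd$, and we do not address its stochastic variant.

**Other Related Work.** Jambulapati et al. [10] sharpened the analysis of deflation as a black-box reduction. Our product count, and the diagonal perturbation behind it, come from [12]. Fast multiplication by the eigenvector matrix of a tridiagonal matrix goes back to Gu and Eisenstat [9] and to Driscoll, Healy and Rockmore [6]; Section 3 proves the version we need. Section 5 builds on filter diagonalization [16] and on the eigenvalue counting method of Combes, Germinet and Klein [5]. The new ingredients are a way to recover the core lemma of [2] with logarithmically many reflections, and a low-rank perturbation that makes filter diagonalization efficient on every input.

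## 2 Preliminaries

We work with a symmetric matrix $0\preceq M\preceq I$, such as $M=AA^\top$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, with eigenvectors $u_1,\dots,u_d$. Let $T_M\ge d$ be the cost of multiplying $M$ by a vector. We write $U_{\le t}$ for the matrix of eigenvectors with eigenvalue at most $t$, and $\|\cdot\|$ for the spectral norm. For a column orthonormal $V$, let $V_s$ be its first $s$ columns, and put
$$M_s=(I-V_sV_s^\top)M(I-V_sV_s^\top).$$
Throughout, $1\le k<d$.

In the *arithmetic model*, the operations $+,-,\times,\div,\sqrt{\ }$, comparisons and random samples have unit cost. The notation $\widet O$ hides factors polylogarithmic in the dimension and in the inverses of the accuracy and confidence parameters.

**Definition 2.1.** A column orthonormal $V\in\mathbb R^{d\times k}$ is *$(\Delta,\nu)$-good* for $M$ if

- (G1) $|v_i^\top Mv_i-\lambda_i|\le\Delta$ for all $i\le k$;
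- (G2) $\|M_s\|\le\lambda_{s+1}+\Delta$ for all $s\le k$;
- (G3) $\|V^\top U_{\le\lambda_k-\Delta}\|\le\nu$.

The next lemma adapts the argument of [5], which generalizes Minami's estimate [13].

**Lemma 2.2** (eigenvalue counting). *Let $H=H_0+\sum_{i=1}^m\xi_ix_ix_i^\top$, where $H_0$ is symmetric and the $\xi_i$ are independent and uniform on an interval of length one. Let $\mathcal I$ be an interval. Suppose that, for every outcome, each unit eigenvector $\psi$ of $H$ with eigenvalue in $\mathcal I$ satisfies $\sum_i(x_i^\top\psi)^2\ge c$. Then the number $\mathcal N$ of eigenvalues in $\mathcal I$ satisfies*
$$\Pr[\mathcal N\ge r]\le (m|\mathcal I|/c)^r/r!\,.$$

*Proof.* Let $\Pi$ be the spectral projector of $H$ for $\mathcal I$. The hypothesis gives $\mathcal N\le c^{-1}\sum_ix_i^\top\Pi x_i$.

As $\xi_i$ alone increases, $x_i^\top\Pi x_i$ is the sum of the derivatives of the eigenvalues lying in $\mathcal I$. By interlacing, the eigenvalues sweep intervals with disjoint interiors. Hence $\mathbb E_{\xi_i}[x_i^\top\Pi x_i]\le|\mathcal I|$.

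Let $\mathcal N_i$ be the count after resampling $\xi_i$. It has the law of $\mathcal N$, does not depend on $\xi_i$, and is at least $\mathcal N-1$ by interlacing. So the falling factorials satisfy
$$\mathbb E(\mathcal N)_r\le c^{-1}\sum_i\mathbb E\big[x_i^\top\Pi x_i\,(\mathcal N_i)_{r-1}\big]\le\frac{m|\mathcal I|}{c}\,\mathbb E(\mathcal N)_{r-1}.$$
Induction and Markov's inequality finish the proof. □

**Corollary 2.3.** *Let $H_0$ be $d\times d$ symmetric with $\|H_0\|\le1$. Let $\eta,p\in(0,1)$ and $\gamma=p\eta^2/(100d^2)$. Draw $\xi\in[0,1]^d$ and a unit vector $q$ uniformly. With probability at least $1-p/4$, the eigenvalues of $H_0+\eta\,\mathrm{diag}(\xi)$ are at least $\gamma$ apart, and $|u^\top q|\ge\gamma$ for each of its unit eigenvectors $u$.*

*Proof.* Use at most $5/\gamma$ intervals $[j\gamma,(j+2)\gamma]$ to cover $[-2,2]$. Lemma 2.2 with $c=\eta$ and $r=2$ bounds the probability of a close pair by $10\gamma d^2/\eta^2=p/10$. Each of the $d$ overlaps is below $\gamma$ with probability at most $\gamma\sqrt d$. □

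## 3 A Fast Ritz Transform: Lanczos Revisited

Given a symmetric $M$ and a unit vector $q_1$, the Lanczos recurrence takes $O(NT_M)$ operations to produce
$$MQ=QJ+\beta\,q\,e_N^\top. \tag{3.1}$$
Here $Q\in\mathbb R^{d\times N}$ is an orthonormal basis of $\{\phi(M)q_1:\deg\phi<N\}$, the matrix $J=Q^\top MQ$ is tridiagonal, $\|q\|\le1$, and $0\le\beta\le\|M\|$. If the spectrum is simple and $q_1$ overlaps every eigenvector, the off-diagonal entries of $J$ are nonzero for all $N\le d$.

The Ritz vectors are $QY$, where $Y$ diagonalizes $J$. Forming $k$ of them directly costs $kNd$. The following theorem, proved in Appendix A, forms all of them in time $\widetilde O(Nd)$, one row at a time.

**Theorem 3.1** (fast Ritz transform). *Let $J$ be an $N\times N$ symmetric tridiagonal matrix with nonzero off-diagonal entries and $\|J\|\le1$. Let $\tau,p\in(0,1)$. In $\widetilde O(N^2)$ operations one can find $z_1>\dots>z_N$ and a representation of a matrix $\widehat Y$ such that, with probability at least $1-p$, some orthogonal $Y$ satisfies*
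$$\|\widehat Y-Y\|\le\tau\qquad\text{and}\qquad\|JY-Y\,\mathrm{diag}(z)\|\le\tau .$$
*Afterwards, each product $a^\top\widehat Y$ costs $O(N\log^2N)$ operations.*

## 4 Main Algorithm and Theorems

**Algorithm 1** $\texttt{LeanSVD}(M,k,\delta,\eta,p)$

1. Set $\gamma=p\eta^2/(100d^2)$, $R=\lceil\log_2(1/\gamma)\rceil$, $\ell=k+R$ and $h=\delta/200$. Set $N=\min\{d,\lceil C\ell R/\sqrt h\rceil\}$ for a large absolute constant $C$.
2. Let $M'=(1-\eta)M+\eta\,\mathrm{diag}(\xi)$, with $\xi$ uniform in $[0,1]^d$.
3. Run $N$ Lanczos steps on $M'$ from a random unit vector, obtaining (3.1).
4. Apply Theorem 3.1 with $\tau=\gamma^3$ and failure probability $p/2$. Compute $\widehat Z=Q\widehat Y$ and $b=\beta\widehat Y^\top e_N$.
5. If $N=d$, set $k_0=k$. Otherwise set $w=4hz_k$ and $k_0=\#\{i\le k:z_i\ge z_\ell+w\}$.
6. If $k_0=k$, return the first $k$ columns of $\widehat Z$.
7. Otherwise, find $R$ Householder reflections that triangularize the matrix $B=(b_iz_i^s)_{k_0<i\le\ell,\ 0\le s<R}$. Let $W$ be the last $k-k_0$ columns of the resulting orthogonal factor, so that $B^\top W=0$.
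8. Return $[\widehat Z_{1:k_0},\ \widehat Z_{k_0+1:\ell}W]$, applying the reflections one at a time.

### 4.1 Our Core Theorems

**Theorem 4.1** (approximation). *Let $0\preceq M\preceq I$, $\delta\in(0,1/2]$, $\varepsilon,p\in(0,1)$ and $0<\eta\le\varepsilon\delta\lambda_{k+1}/100$. With probability at least $1-p$, the output of `LeanSVD` is within $\eta$ in spectral norm of a column orthonormal $V\in\mathbb R^{d\times k}$ with the following properties.*

*(a) Core lemma: $\|V^\top U_{\le(1-\delta)\|M_{k-1}\|}\|\le\varepsilon$.*

*(b) Spectral norm: $\lambda_{s+1}\le\|M_s\|\le\lambda_{s+1}+\delta\lambda_{k+1}$ for all $s\le k$.*

*(c) Rayleigh quotients: $|v_i^\top Mv_i-\lambda_i|\le\delta\lambda_{k+1}$ for all $i\le k$.*

*(d) Residual spectrum: $\lambda_{k+i}\le\lambda_i(M_k)\le(1+\delta)\lambda_{k+i}+2\varepsilon$ for all $i\le d-k$.*

The proof is in Appendix C. Taking $\varepsilon\le\delta\lambda_{k+1}/(2d)$ in (d) bounds every unitarily invariant norm of $M_k$ by $1+2\delta$ times the optimum. This includes the Schatten guarantee of [2].

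**Theorem 4.2** (running time). *`LeanSVD` uses*
$$\widetilde O\big(\min\{d,\ k/\sqrt\delta\}\cdot T_M\big)$$
*arithmetic operations. Here $T_M=O(\mathsf{nnz}(M)+d)$ if $M$ is explicit, and $T_M=O(\mathsf{nnz}(A))$ if $M=AA^\top$.*

*Proof.* Line 3 costs $O(NT_M)$. Line 4 costs $\widetilde O(N^2+Nd)$, and $N\le d$. Lines 7 and 8 cost $O(\ell R^2+R\ell d)$, and they run only when $\ell<N$. □

### 4.2 Our Main Results for $k$-SVD

Assume $1\ge\sigma_1\ge\sigma_{k+1}>0$. As in [2], the notation $\widetilde O$ now also hides logarithms of $1/\sigma_{k+1}$. In both corollaries $V$ is delivered to any requested precision at polylogarithmic cost.

**Corollary 4.3** (gap-dependent $k$-SVD). *Let $\mathsf{gap}=(\sigma_k-\sigma_{k+1})/\sigma_k>0$. In time $\widetilde O(k\,\mathsf{nnz}(A)/\sqrt{\mathsf{gap}})$ one can find, with probability $1-p$, an orthonormal $V$ with $\|V^\top(u_{k+1},\dots,u_d)\|\le\varepsilon$.*

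**Corollary 4.4** (gap-free $k$-SVD). *Let $A_k^*$ be a best rank-$k$ approximation of $A$. In time $\widetilde O(k\,\mathsf{nnz}(A)/\sqrt\delta)$ one can find, with probability $1-p$, an orthonormal $V$ such that*

1. *$|||A-VV^\top A|||\le(1+\delta)\,|||A-A_k^*|||$ in every unitarily invariant norm;*
2. *$|v_i^\top AA^\top v_i-\sigma_i^2|\le\delta\sigma_{k+1}^2$ for all $i\le k$.*

### 4.3 High-Level Ideas Behind Our Theorems

**Obtain Faster Running Time.** LazySVD projects against all earlier vectors at every iteration. A single Lanczos run makes its basis orthogonal at cost $O(d)$ per step. The only dense step left is the change to the Ritz basis. In each coordinate, that change amounts to evaluating one rational function at $N$ points, which takes nearly linear time.

**Obtain Correctness.** When many eigenvalues crowd around $\lambda_k$, the corresponding Ritz vectors need not converge. Their accurate Rayleigh quotients do not give the core lemma with logarithmic dependence on $1/\varepsilon$.

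By (3.1), the overlap of the $i$-th Ritz vector with $u_j$ is $(u_j^\top q)\,b_i/(\lambda_j-z_i)$. This is a scaled Cauchy matrix. Between the crowded Ritz values and the small eigenvalues, it has numerical rank $R=\widetilde O(1)$, by the expansion familiar from the fast multipole method [8]. We therefore compute $R$ extra Ritz vectors and impose $R$ linear constraints. These cancel the overlap with all small eigenvectors at once, without knowing any of them.

## 5 Bit Complexity

The Lanczos recurrence loses orthogonality under rounding, so it is natural to ask whether our saving depends on exact arithmetic. A different algorithm, given in Appendix D, also saves the factor $k$.

**Theorem 5.1** (finite precision). *Let $0\preceq M\preceq I$, $\Delta\in(0,1/4]$ and $\varepsilon,p\in(0,1)$. There is an algorithm on $O(\log\frac d{\Delta\varepsilon p})$-bit numbers that, with probability at least $1-p$, returns a matrix within $\varepsilon$ of a $(7\Delta,\varepsilon)$-good $V$. It uses $\widetilde O(k/\Delta^2)$ products with $M$, computed to that precision, and $\widetilde O(kd/\Delta^2)$ further bit operations.*

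By Lemma B.1 below, $\Delta=\delta\lambda_{k+1}/28$ gives all of Theorem 4.1(a)–(d). Taking $M$ to be a projector and $\Delta=1/8$ gives the following.

**Corollary 5.2.** *An orthonormal basis for the range of a rank-$k$ orthogonal projector can be computed to precision $\varepsilon$ with $\widetilde O(k)$ applications of the projector and $\widetilde O(kd)$ further bit operations.*

The idea is to add to $M$ a random matrix of rank $\widetilde O(k)$ and norm $O(\Delta)$. This spreads out the top eigenvalues, so that only logarithmically many fall in any window of width about $\Delta/k$. A Chebyshev recurrence and a fast Fourier transform then isolate all windows at once. Vectors from different windows belong to different eigenspaces, so they are already orthogonal.

Whether the bound of Theorem 4.2 holds in bit complexity for all parameters remains open.

# Appendix

## A Proof Details for Theorem 3.1

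**Eigenvectors by inverse iteration.** Let $J'=J+\frac\tau2\mathrm{diag}(\xi)$, and let $f$ be a random unit vector. Write $(\rho_i',y_i)$ for the eigenpairs of $J'$. By Corollary 2.3, we may assume that the $\rho'_i$ are $g$ apart and that $|y_i^\top f|\ge g$, where $g=p\tau^2/(400N^2)$. Choose signs so that $y_i^\top f>0$.

Put $\zeta=\tau g^2/(4N)$. Sturm bisection finds $z_i\in(\rho_i',\rho_i'+\zeta]$ for all $i$ in $O(N^2\log(1/\zeta))$ operations. Let $\widehat y_i$ be the normalization of $(z_iI-J')^{-1}f$. Before normalization, its component along $y_i$ is at least $g/\zeta$, and the rest has norm at most $2/g$. Hence $\|\widehat y_i-y_i\|\le2\zeta/g^2\le\tau/N$. This gives $\|\widehat Y-Y\|\le\tau$. Also $\|JY-Y\mathrm{diag}(z)\|\le\tau/2+\zeta\le\tau$. Each normalizing constant takes one tridiagonal solve.

**Fast products.** Let $\alpha_j$ and $\beta_j$ be the diagonal and off-diagonal entries of $J'$, and set $\beta_0=0$, $\beta_N=1$. The vector $x=(zI-J')^{-1}f$ is characterized by $x_0=x_{N+1}=0$ and
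$$\beta_jx_{j+1}=(z-\alpha_j)x_j-\beta_{j-1}x_{j-1}-f_j .$$
Given $a$, define the state $s_j=(x_{j+1},\,x_j,\,1,\,\sum_{i\le j}a_ix_i)^\top$. Then $s_j=P_j(z)s_{j-1}$, where $P_j$ is a $4\times4$ matrix with entries of degree at most one.

Let $P=P_N\cdots P_1$. The condition $x_{N+1}=0$ reads $P_{11}x_1+P_{13}=0$. Therefore
$$a^\top(zI-J')^{-1}f=P_{43}(z)-\frac{P_{41}(z)P_{13}(z)}{P_{11}(z)} .$$
The denominator is $\det(zI-J')/\prod_{j=1}^N\beta_j$, which is nonzero at every $z_i$.

Polynomials of degree $N$ can be multiplied in $O(N\log N)$ operations and evaluated at $N$ points in $O(N\log^2N)$ operations [7, Chapters 8 and 10]. A balanced product tree thus computes $P$ in $O(N\log^2N)$ operations. Evaluating at $z_1,\dots,z_N$ and normalizing gives $a^\top\widehat Y$. □

## B Lemmas Needed for Proving Our Main Theorem

### B.1 Good Bases

**Lemma B.1.** *Let $\delta\le1/2$ and $\varepsilon<1$. If $V$ is $(\Delta,\varepsilon)$-good with $0<\Delta\le\delta\lambda_{k+1}/4$, then $V$ satisfies Theorem 4.1(a)–(d).*

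*Proof.* The lower bounds follow from Cauchy interlacing, and the upper bounds in (b) and (c) are immediate. Part (a) follows from (G3), because
$$(1-\delta)\|M_{k-1}\|\le(1-\delta)\lambda_k+\Delta\le\lambda_k-\Delta.$$

For (d), let $r\ge k$ be the number of eigenvalues above $\lambda_k-\Delta$. If $k+i\le r$, then $\lambda_{k+i}\ge\frac78\lambda_{k+1}$, and
$$\lambda_i(M_k)\le\lambda_{k+1}+\Delta\le\lambda_{k+i}+2\Delta\le(1+\delta)\lambda_{k+i}.$$

Suppose $k+i>r$. Project the range of $V$ onto $\mathrm{span}(u_1,\dots,u_r)$, and let $P$ be the projector onto the image. By (G3), $P$ has rank $k$ and $\|P-VV^\top\|\le\varepsilon$. The matrix $(I-P)M(I-P)$ is $\sum_{j>r}\lambda_ju_ju_j^\top$ plus a matrix of rank at most $r-k$. By Weyl's inequality its $i$-th eigenvalue is at most $\lambda_{k+i}$. It differs from $M_k$ by at most $2\varepsilon$. □

**Lemma B.2.** *Let $M,M'\succeq0$ with $\|M-M'\|\le\eta$. If $V$ is $(\Delta,\nu)$-good for $M'$, then it is $(2\Delta+2\eta,\ \nu+\eta/\Delta)$-good for $M$.*

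*Proof.* Weyl's inequality gives (G1) and (G2). For (G3), let $U=U_{\le\lambda_k-2\Delta-2\eta}$, and let $U'$ hold the eigenvectors of $M'$ with eigenvalue above $\lambda_k(M')-\Delta$. The second set of eigenvalues lies at least $\Delta$ above the first. The gap-free Wedin theorem [2, Lemma B.3] states that in this situation $\|U^\top U'\|\le\eta/\Delta$. The part of $V$ orthogonal to $U'$ has norm at most $\nu$. □

### B.2 Convergence of Ritz Values

The next lemma uses the interpolation argument of [12].

**Lemma B.3.** *In Algorithm 1, suppose $N<d$ and the event of Corollary 2.3 holds. Let $\lambda_j'$ and $\rho_j$ be the eigenvalues of $M'$ and $J$, in decreasing order. For every $j\le\ell$:*

*(i) $(1-2h)\lambda'_j\le\rho_j\le\lambda'_j$;*

*(ii) if $\lambda'_\ell\le(1-h)\lambda'_j$, then $\rho_j\ge\lambda'_j-\gamma^3$.*

*Proof.* The upper bound is interlacing. The $i$-th Lagrange polynomial for the nodes $\lambda'_1,\dots,\lambda'_\ell$ is bounded by $\gamma^{-\ell}$ on $[0,1]$. Multiply it by
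$$T_s\Big(\frac{x}{(1-h)\lambda'_i}\Big)\Big/\,T_s\Big(\frac1{1-h}\Big),$$
where $T_s$ is the Chebyshev polynomial. Since $T_s(1+h)\ge2^{s\sqrt h-1}$, a degree $s=O(\ell R/\sqrt h)$ gives a polynomial $\phi_i$ of degree less than $N$ with these properties. It equals $1$ at $\lambda'_i$, vanishes at the other nodes, and is bounded by $\gamma^3$ on $[0,(1-h)\lambda'_i]$.

Consider $x=\sum_{i\le j}c_i\phi_i(M')q_1$ with $\|c\|=1$. Its part in the top $j$ eigenvectors has norm at least $\gamma$. Its part on eigenvalues at most $(1-h)\lambda'_j$ has norm at most $\sqrt\ell\gamma^3$. So on this $j$-dimensional subspace of the Krylov space, the Rayleigh quotient is at least
$$(1-h)(1-\ell\gamma^4)\lambda'_j\ge(1-2h)\lambda'_j.$$
Under the hypothesis of (ii), $x$ has no other part, and the bound improves to $(1-\ell\gamma^4)\lambda'_j\ge\lambda'_j-\gamma^3$. The Courant–Fischer theorem gives both claims. □

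## C Proof Details for Theorem 4.1: Our Main Theorem

Assume the events of Corollary 2.3 and Theorem 3.1. Together they have probability at least $1-p$. Note that $0\preceq M'\preceq I$ and $\|M-M'\|\le\eta$. Write $(\lambda'_j,u'_j)$ for the eigenpairs of $M'$.

Let $Z=QY$, and define $V$ as the output with $Z$ in place of $\widehat Z$. Then $V$ is exactly orthonormal and lies within $\tau\le\eta$ of the output. By (3.1) and Theorem 3.1,
$$M'Z=Z\,\mathrm{diag}(z)+q\,b^\top+E,\qquad\|E\|\le2\tau,\quad\|b\|\le2, \tag{C.1}$$
$$\|Z^\top M'Z-\mathrm{diag}(z)\|\le\tau,\qquad|z_i-\rho_i|\le\tau. \tag{C.2}$$
The parameters satisfy $h\le1/400$, $h\lambda'_k\ge0.49\eta$ and $\tau\le10^{-5}h\lambda'_k$.

We prove that $V$ is $(\Delta',2\eta)$-good for $M'$, where $\Delta'=\delta\lambda_{k+1}/16$. Lemma B.2 then makes it $(\delta\lambda_{k+1}/4,\varepsilon)$-good for $M$, and Lemma B.1 gives the theorem.

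**Step 1: the first $k_0$ vectors have converged.** We claim that $\rho_i\ge\lambda'_i-\gamma^3$ for $i\le k_0$. This is clear if $N=d$. Otherwise, Lemma B.3(i) gives $z_k\ge0.99\lambda'_k$ and
$$\lambda'_i\ge z_\ell+w-\tau\ge\lambda'_\ell-2h\lambda'_k+4hz_k-2\tau\ge(1+1.5h)\lambda'_\ell .$$
Thus $\lambda'_\ell\le(1-h)\lambda'_i$, and Lemma B.3(ii) proves the claim.

By (C.2), $|v_i^\top M'v_i-\lambda'_i|\le3\gamma^3$ for $i\le k_0$, which gives (G1) for these indices. For $s\le k_0$, let $e_s=\sum_{j>s}\|V_s^\top u'_j\|^2$. Then
$$3s\gamma^3\ge\sum_{i\le s}\lambda'_i-\mathrm{Tr}(V_s^\top M'V_s)\ge(\lambda'_s-\lambda'_{s+1})e_s\ge\gamma e_s .$$
Hence $e_s\le\eta^2$, so $V_sV_s^\top$ is within $\eta$ of the projector onto the top $s$ eigenvectors. Consequently
$$\|M'_s\|\le\lambda'_{s+1}+\eta^2\qquad(s\le k_0). \tag{C.3}$$
It also follows that $V_{k_0}$ contributes at most $\eta$ to (G3). If $k_0=k$, we are done.

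**Step 2: the other eigenvalues lie in a short interval.** Let $k_0<k$. Then $z_i\in[z_\ell,z_\ell+w)$ for $k_0<i\le\ell$. In particular $z_\ell>(1-4h)z_k$, which gives $\eta\le w\le4.1hz_\ell$.

By Lemma B.3(i) and (C.2), the interval
$$[(1-h)z_\ell,\ (1+7h)z_\ell]$$
contains $\lambda'_i$ for $k_0<i\le\ell$, and contains $v_i^\top M'v_i$ for $k_0<i\le k$. Moreover $z_\ell\le\lambda'_{k+1}+\tau\le1.01\lambda_{k+1}$, so $12hz_\ell\le\Delta'$. This proves (G1). For $k_0<s\le k$, inequality (C.3) gives
$$\|M'_s\|\le\|M'_{k_0}\|\le\lambda'_{s+1}+8hz_\ell+\eta^2\le\lambda'_{s+1}+\Delta',$$
which is (G2).

**Step 3: the reflections cancel the tail.** Suppose $\lambda'_j\le\lambda'_k-\Delta'$. By Step 2, $\lambda'_j\le z_\ell-w$. Put $x_0=z_\ell+w$. For $k_0<i\le\ell$,
$$\frac1{z_i-\lambda'_j}=\sum_{s<R}\frac{(x_0-z_i)^s}{(x_0-\lambda'_j)^{s+1}}+\Big(\frac{x_0-z_i}{x_0-\lambda'_j}\Big)^R\frac1{z_i-\lambda'_j}.$$
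The sum is a polynomial in $z_i$ of degree less than $R$. The last term is at most $2^{-R}/w\le\gamma/w$.

Let $c=(c_i)_{k_0<i\le\ell}$ be a unit vector in the range of $W$, and let $v=\sum_ic_iZ_i$. By (C.1),
$$u_j'^\top v=-\sum_ic_i\,\frac{(u_j'^\top q)\,b_i+u_j'^\top E_i}{z_i-\lambda'_j}.$$
Since $B^\top c=0$, the polynomial part contributes nothing to the terms containing $b_i$. By Cauchy–Schwarz,
$$|u_j'^\top v|\le\big(2\gamma\,|u_j'^\top q|+\|E^\top u'_j\|\big)/w.$$
The Euclidean norm over all such $j$ is at most $(2\gamma+\|E\|_F)/w\le3\gamma/w\le\eta$. Adding the contribution of Step 1 proves (G3) with $\nu=2\eta$. □

### C.1 Proofs of Corollary 4.3 and Corollary 4.4

Take $M=AA^\top$. Both running times follow from Theorem 4.2.

For Corollary 4.3, take $\delta=\mathsf{gap}/2$. Then $\lambda_{k+1}\le(1-\delta)\lambda_k\le(1-\delta)\|M_{k-1}\|$, so part (a) applies.

For Corollary 4.4, choose $\varepsilon$ with $\sqrt{2\varepsilon}=\delta\sigma_{k+1}/(2d)$. Part (d) gives
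$$\sigma_i(A-VV^\top A)\le(1+\delta/2)\,\sigma_{k+i}+\frac{\delta\sigma_{k+1}}{2d}.$$
A unitarily invariant norm is a monotone symmetric norm of the singular values. The $d$ additive terms therefore contribute at most $\frac\delta2|||A-A_k^*|||$. This proves the first claim, and the second is part (c). □

## D Proof Details for Our Bit-Complexity Result

### D.1 Diagonalizing a Well-Spread Spectrum

**Lemma D.1.** *Let $H$ be $d\times d$ symmetric with $\|H\|\le2$, and let $\alpha,\gamma\in(0,1)$ and $r\ge1$. Suppose that the eigenvalues in $[\lambda_k(H)-\alpha,\infty)$ are $\gamma$ apart, and that each subinterval of length $\alpha$ contains at most $r$ of them.*

*Then, with probability $1-p$, the top $k$ eigenvectors can be computed to error $\varepsilon$ using $\widetilde O(\mathrm{poly}(r)/\alpha)$ products with $H$ and $\widetilde O(d\,\mathrm{poly}(r)/\alpha)$ other bit operations. Precision $O(\log\frac{dr}{\alpha\gamma\varepsilon p})$ suffices throughout.*

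*Proof.* Write the eigenvalues as $4\cos\theta$, with angles $\theta\in[\pi/3,2\pi/3]$. Let $K$ be the least power of two with $K\ge100(r+1)/\alpha$, and let $\theta_j=j\pi/K$. Let $\zeta=(\alpha\gamma\varepsilon p/(dr))^{C}$ for a large constant $C$.

Draw a $d\times r$ standard Gaussian matrix $G$, and put $\nu=p/(10dr^3)$. With probability $1-p$, we have $\|G\|_F^2\le10dr/p$, and $\sigma_{\min}(U^\top G)\ge\nu$ whenever $U$ consists of at most $r$ consecutive eigenvectors. The first bound is Markov's inequality. If the second fails for some $U$, a row of $U^\top G$ is within $\sqrt r\nu$ of the span of the others. This has probability at most $r^{3/2}\nu$, and there are at most $dr$ choices of $U$.

**All filters at once.** Convolve the $2\pi$-periodic indicator of $[-\theta_j,\theta_j]$ with a Gaussian of standard deviation $\varsigma=1/(K\sqrt{\ln(4/\zeta)})$. Truncating its Fourier series at $N=O(K\log(1/\zeta))$ gives the polynomial
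$$s_j(4\cos\theta)=\frac{\theta_j}\pi+\sum_{t=1}^N\frac{2\sin(t\theta_j)}{\pi t}\,e^{-t^2\varsigma^2/2}\cos(t\theta).$$
By Gaussian tail bounds, $s_j$ is within $\zeta$ of $1$ for $0\le\theta\le\theta_{j-1}$, and within $\zeta$ of $0$ for $\theta_{j+1}\le\theta\le\pi$.

Compute $T_t(H/4)G$ for all $t\le N$ by the Chebyshev recurrence. For each of the $dr$ entries, one discrete sine transform now gives that entry of $s_j(H)G$ for every $j$. This takes $Nr$ products and $\widetilde O(Ndr)$ other operations.

**Finding gaps.** Call $j$ a *cut* if $\|(s_{j+2}-s_{j-2})(H)G\|_F\le\nu/2$.

- If an eigenvalue has its angle in $[\theta_{j-1},\theta_{j+1}]$, this norm is at least $(1-2\zeta)\nu$. So at a cut, $s_j(H)$ is within $\zeta$ of the spectral projector onto the angles below $\theta_j$.
- If $[\theta_{j-3},\theta_{j+3}]$ contains no such angle, the norm is at most $2\zeta\|G\|_F$, and $j$ is a cut.

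The index $3$ is a cut. Suppose $j$ is a cut with $4\cos\theta_j\ge\lambda_k(H)$. The next $7(r+1)$ grid steps cover an eigenvalue interval of length at most $\alpha$, which contains at most $r$ eigenvalues. One of the $r+1$ groups of seven grid points therefore spans no eigenvalue, and its center is a cut.

Thus successive cuts split the top of the spectrum into groups of at most $r$ eigenvalues. For each group, with spectral projector $\Pi$, we know $\Pi G$ to error $2\zeta\|G\|_F$.

**Finishing each group.** The matrix $\Pi G$ has the same range as $\Pi$, and its nonzero singular values are at least $\nu$. Diagonalize the $r\times r$ Gram matrix of its approximation, and keep the eigenvalues above $\nu^2/2$. This gives a matrix $S$ within $\zeta\,\mathrm{poly}(dr/p)$ of an orthonormal basis of that range.

Next diagonalize $S^\top HS$. Since the eigenvalues are $\gamma$ apart, the Davis–Kahan theorem gives the eigenvectors of the group to error $\zeta\,\mathrm{poly}(dr/p)/\gamma\le\varepsilon/(2d)$. Process groups from the top until $k$ eigenvectors have been found. There are at most $K$ groups, and each costs $r$ products and $\widetilde O(d\,\mathrm{poly}(r))$ operations.

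**Rounding.** An error made in the Chebyshev recurrence is propagated by a Chebyshev polynomial of the second kind, whose norm is at most $N+1$. The sine transforms also amplify errors only polynomially. The $r\times r$ eigenproblems can be solved to backward error $\zeta$ in $\mathrm{poly}(r,\log(1/\zeta))$ bit operations. So $O(\log(1/\zeta))$ bits keep all rounding errors, including those in $G$, below $\zeta$. Both threshold tests have much larger margins. □

### D.2 Spreading the Top of the Spectrum

Let $L=C\log\frac d{\Delta\varepsilon p}$ and $m=\lceil C_0kL^2\rceil$, where $C_0$ and then $C$ are large constants. Put $\mu=k/m$ and $a=\Delta\mu/8$. With $\Phi$ the standard normal distribution function, define
$$F_t=\Phi\big(\sqrt{2L}\,(M-tI)/a\big).$$
This matrix satisfies $0\preceq F_t\preceq I$ and decreases with $t$. It is at least $1/2$ on eigenvalues at least $t$, and at most $e^{-L}$ on eigenvalues at most $t-a$.

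Since $\Phi$ is analytic and bounded on the strip $|\mathrm{Im}\,z|\le1$, Chebyshev interpolation applies $F_t$ to a vector, to $O(L)$ bits, using $\widetilde O(1/\Delta)$ products with $M$. We restrict $t$ to a grid on $[-\Delta,2]$ with spacing $a/(10d\sqrt{2L})$.

We use a subsampled randomized Hadamard transform, in the style of Ailon and Chazelle [1]. Let $D$ be a random diagonal sign matrix. The $m$ columns of $\Omega\in\mathbb R^{d\times m}$ are independent copies of $Dy/\sqrt m$, where $y$ is a random column of a $\pm1$ Walsh–Hadamard matrix of order less than $2d$, truncated to $d$ entries. Then $\|\Omega\|_F^2=d$, and products with $\Omega$ or $\Omega^\top$ cost $\widetilde O(d)$.

**Lemma D.2.** *With probability at least $1-p/4$, every grid point $t$ satisfies the following.*

*(i) $\|F_t\Omega\|_F^2\ge\frac12\|F_t\|_F^2$.*

*(ii) If $\|F_t\|_F^2\le32k$, then $\|F_t\Omega\Omega^\top F_t-F_t^2\|\le1/8$.*

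*Proof.* Fix $t$. Apply Hoeffding's inequality to each entry of $F_tDy$. Except with probability $e^{-L}$, every Hadamard column satisfies $\|F_tDy\|^2\le6L\|F_t\|_F^2$.

Given such a $D$, the matrix $F_t\Omega\Omega^\top F_t$ has mean $F_t^2$. It is a sum of $m$ independent positive rank-one matrices, each of trace at most $\kappa=6L\|F_t\|_F^2/m$. The Chernoff bound gives (i). Under the hypothesis of (ii), $\kappa\le192/(C_0L)$. The matrix Bernstein inequality [15] bounds the probability of a deviation above $1/8$ by $2de^{-\Omega(1/\kappa)}\le e^{-L}$. Finally, take a union bound over the grid. □

Call a grid point $t$ *admissible* if $\|F_t\|_F^2\le32k$ and, in addition,
$$\|F_t\Omega\|_F^2\ge3k\qquad\text{or}\qquad\lambda_k\ge t+\Delta.$$
For admissible $t$, put $X=F_t\Omega$, draw $\xi$ uniformly from $[1,2]^m$, and define
$$H=M+\Delta\,X\,\mathrm{diag}(\xi)\,X^\top.$$
Lemma D.2(ii) gives $\|X\|^2\le2$. Therefore
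$$M\preceq H\preceq M+4\Delta I. \tag{D.1}$$

**Lemma D.3.** *Assume the event of Lemma D.2, and let $t$ be admissible. Then $\lambda_k(H)\ge t+6a$. With probability at least $1-p/8$ over $\xi$, the matrix $H$ satisfies the hypotheses of Lemma D.1 with*
$$r=\lceil L\rceil,\qquad\gamma=e^{-L},\qquad\alpha=\frac{\Delta\mu^2}{125^2\,m}.$$

*Proof.* If $\lambda_k\ge t+\Delta$, the first claim follows from (D.1). Otherwise $\|X\|_F^2\ge3k$. Since $\|X\|^2\le2$ and $X$ has $m$ columns, $\sigma_k(X)^2\ge k/m=\mu$.

Let $x$ be a unit vector in the top $k$ left singular space of $X$. Then $\|X^\top x\|^2\ge\mu$, and $x=Xy$ with $\|y\|\le\mu^{-1/2}$. Hence $\|U_{\le t-a}^\top x\|\le e^{-L}\sqrt{d/\mu}$, which gives $x^\top Mx\ge t-2a$. So $x^\top Hx\ge t-2a+\Delta\mu=t+6a$, proving the first claim.

We now verify the hypothesis of Lemma 2.2. For any $\xi$, let $\psi$ be a unit eigenvector of $H$ with eigenvalue $\lambda\ge t+a$, and put $s=\|X^\top\psi\|$. Split $\psi=\psi_-+\psi_+$ according to whether the eigenvalues of $M$ are below $t$. The equation
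$$(\lambda I-M)\psi=\Delta X\,\mathrm{diag}(\xi)X^\top\psi \tag{D.2}$$
gives $\|\psi_-\|\le2\sqrt2\,\Delta s/a\le23s/\mu$.

By Lemma D.2(ii), $\|X^\top\psi_+\|^2\ge(\frac14-\frac18)\|\psi_+\|^2$. Thus $\|\psi_+\|\le3(s+\sqrt2\|\psi_-\|)$. Adding the two bounds gives $1\le125s/\mu$.

So Lemma 2.2 applies on $[t+a,\infty)$ with $x_i=\sqrt\Delta X_i$ and $c=m\alpha$. Cover $[t+a,2]$ by half-overlapping intervals of length $2\alpha$, and again by such intervals of length $2\gamma$. The probability of $r$ eigenvalues in one of the former, or two in one of the latter, is
$$O\Big(\frac{2^r}{\alpha\,r!}+\frac\gamma{\alpha^2}\Big)\le\frac p8.$$
Since $\lambda_k(H)-\alpha\ge t+a$, the lemma follows. □

### D.3 Proof of Theorem 5.1

Assume the event of Lemma D.2.

**Finding an admissible threshold.** If $d\le32k$, then $t_0=-\Delta$ is admissible. Otherwise, consider $\|F_t\Omega\|_F^2$. It is at least $d/4>8k$ at $t=-\Delta$ and below $1$ at the right end of the grid. Between adjacent grid points it changes by at most $1/5$.

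Bisect for a crossing of $3.5k$, evaluating to error $1/10$. This finds $t_0$ with $3k\le\|F_{t_0}\Omega\|_F^2\le4k$, which is admissible by Lemma D.2(i). The search uses $\widetilde O(k/\Delta)$ products.

**First pass.** Form $H$ at $t_0$, and apply Lemma D.1 to estimate $\lambda_k(H)$ within $\Delta/4$. Choose $t_1\in[\lambda_k(H)-6\Delta,\lambda_k(H)-5\Delta]$ on the grid, extended to the left if necessary. By (D.1),
$$\lambda_k-6\Delta\le t_1\le\lambda_k-\Delta.$$
Let $t=\max\{t_0,t_1\}$. It is admissible: either it equals $t_0$, or $\|F_t\|_F\le\|F_{t_0}\|_F$ and $\lambda_k\ge t+\Delta$.

**Second pass.** Form $H$ at $t$ with a fresh $\xi$. Let $V$ be its top $k$ eigenvectors, and compute them by Lemma D.1. They are orthonormal, and (D.1) gives (G1) and (G2) with error $4\Delta$.

For (G3), note that $t-a\ge\lambda_k-7\Delta$ and $\|U_{\le t-a}^\top X\|\le e^{-L}\sqrt d$. Applying (D.2) to each column of $V$ gives
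$$\|U_{\le t-a}^\top V\|\le23\,e^{-L}\sqrt{kd}/\mu\le\varepsilon.$$
So $V$ is $(7\Delta,\varepsilon)$-good.

**Cost.** Each pass uses $\widetilde O(1/\alpha)=\widetilde O(k/\Delta)$ products with $H$. We never store $X$. A product with $H$ applies $F_t$ twice, and each of $M$, $\Omega$ and $\Omega^\top$ once. It therefore costs $\widetilde O(1/\Delta)$ products with $M$ and $\widetilde O(d/\Delta)$ other operations.

These are again Chebyshev recurrences and fast transforms, so $O(L)$ bits suffice, also for $\xi$. Running Lemma D.1 with failure probability $p/8$ in each pass keeps the total failure probability below $p$. □
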